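# SEQUENTIAL RULES FOR NONNEGATIVE MATRICES THAT ARE NOT BOX-GREEDY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faigle, Hoffman, and Kern attach a weight to each quasi-diagonal normalized submatrix of a nonnegative matrix $A$. If the largest weight is $w\ge1$, the greedy algorithm for $\max c^Tx$, $Ax\le b$, $0\le x\le h$, with nonincreasing $c\ge0$, loses a factor $w$ in the worst case. We ask how much of this loss can be avoided by a rule that knows $A$ and $b$ but must fix each variable before seeing the later components of $h$. For some nonnegative matrices, an arbitrarily small part can be avoided. For $(0,1)$-matrices and $b=\mathbf 1$, the best guarantee in terms of $w$ is $\sqrt w$ up to a factor $O(\log^2 2w)$, whatever the size of $A$. More generally, it is $\sqrt{Kw}$ up to logarithmic factors in $w$ if the nonzero entries of each row lie within a factor $K\le w$ of each other and the quotients $b_i/a_{it}$ in each column have a bounded number (at least two) of binary orders of magnitude. For arbitrary $b$, the upper bound holds with a further factor $O(\sqrt{\log 2n})$, where $n$ is the number of variables. Running time is not considered.

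**Key words.** greedy algorithm, linear program, online algorithm, forbidden submatrix

**AMS subject classifications.** 90C27, 68W27

**1. Introduction.** Let $A\in\mathbb R_+^{m\times n}$ and $c_1\ge\dots\ge c_n\ge0$. The greedy algorithm for the linear program

$$\max c^Tx\quad\text{s.t.}\quad Ax\le b,\quad 0\le x\le h \tag{1.1}$$

has two features. It fixes $x_1,\dots,x_n$ in turn without looking at the bounds of the later variables, and it makes each variable as large as possible. Hoffman, Kolen, and Sakarovitch (1985) determined the $(0,1)$-matrices for which it always succeeds. Faigle, Hoffman, and Kern (1996) settled the nonnegative case: $A$ is *box-greedy* exactly when none of its quasi-diagonal normalized submatrices has weight greater than 1.

Suppose that the largest weight is $w>1$. Their exchange argument then shows that the greedy algorithm loses precisely the factor $w$ in the worst case (§2). Which of the two features is responsible? To find out, we keep the first and drop the second. The resulting *sequential rules* know $A$ and $b$ and learn $h$ one component at a time.

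The answer involves the classes $\mathcal M(K)$, which Faigle, Hoffman, and Kern introduced for their recognition algorithm. A matrix is in $\mathcal M(K)$ if any two nonzero entries of a row have ratio at most $K$. For such a matrix we construct in §§3–4 a sequential rule that loses a factor

$$O\Big(\sqrt{Kw\log(2Nw)}\;\log^{3/2}(2w)\,\log^2(2K)\Big), \tag{1.2}$$

where $N$ is the largest number of binary orders of magnitude among the quotients $b_i/a_{it}$ of one column. In §5 we show that a factor of order $\sqrt{Kw}$ can be unavoidable for all $K\le w$, already with $N\le2$. For $K=w$, the greedy guarantee cannot be improved even by a constant factor.

Sequential rules are online packing algorithms. Buchbinder and Naor (2009) achieve the factor $O(\log(2mK))$ without knowing $A$ in advance, and $m$ may be replaced by the largest number of nonzero entries in a column (Buchbinder et al. (2014)). Kesselheim, Molinaro, and Singla (2024) avoid the dependence on $m$ for feasible regions described by suitable norms. We know of no earlier improvement on the greedy factor in terms of $w$ alone, even for $(0,1)$-matrices with $b=\mathbf 1$. For the related problem of selecting a stable set online, Bartal, Fiat, and Leonardi (2006) prove polynomial lower bounds when the graph is known. When it is unknown, the greedy guarantee in terms of induced stars is optimal up to a constant factor (De and Singh (2026)).

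Our main tool is a decomposition of the rows of a sparse matrix into few classes of much smaller weight. For $(0,1)$-matrices the weight measures permutation submatrices, and so corresponds to the *non-redundancy* of Brakensiek and Guruswami (2025). They and Lovett, Meka, and Wang (2026) bound the entropy of a sparse random row in terms of this parameter, using the method of Gilmer (2022). Those bounds also depend on the number of columns or on the size of the rows. We bound the entropy of the *class* of the row instead. This removes both dependences, and the argument applies to real entries.

**2. Sequential rules.** A *diagonal* of a nonnegative matrix $D=(d_{it})$ is a set of positions $(i_1,t_1),\dots,(i_k,t_k)$ such that $d_{i_pt_q}>0$ holds exactly when $p=q$. Its *weight* is $\sum_p1/d_{i_pt_p}$. Let $\omega(D)$ be the largest weight of a diagonal, the empty one having weight 0.

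For a column $s$ of $A$, let $A^{(s)}$ be the matrix $(a_{it}/a_{is})$ on the rows with $a_{is}>0$ and the columns $t>s$. Put

$$w(A)=\max\{1,\omega(A^{(1)}),\dots,\omega(A^{(n)})\}.$$

In this notation, the theorem of Faigle, Hoffman, and Kern says that $A$ is box-greedy if and only if $w(A)=1$.

A *sequential rule* for $(A,b)$ assigns to each $h\ge0$ a feasible solution $x$ of (1.1) so that $x_t$ depends only on $h_1,\dots,h_t$. It has *ratio* $r$ if

$$c^Tz\le r\,c^Tx \tag{2.1}$$

for all $h$, all feasible $z$, and all $c_1\ge\dots\ge c_n\ge0$. Let $r(A,b)$ be the infimum of the attainable ratios.

It suffices to verify (2.1) for $c=\mathbf 1$. Indeed, the box $(h_1,\dots,h_k,0,\dots,0)$ then gives (2.1) for $c=(1,\dots,1,0,\dots,0)$, and these vectors generate all admissible $c$. Hence advance knowledge of $c$ does not improve the worst case. Neither does randomization, since a randomized rule may be replaced by its expectation.

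The first result is a quantitative reading of the proof of Faigle, Hoffman, and Kern. It parallels the analysis of $k$-extendible systems by Mestre (2006).

PROPOSITION 1. *The greedy algorithm has ratio $w(A)$ for every $b\ge0$, and for some $b$ it has no smaller ratio.*

*Proof.* We first show that if $D\ge0$ has no zero row, then

$$\min\{\mathbf 1^T\lambda\mid D\lambda\ge\mathbf 1,\ \lambda\ge0\}\le\omega(D). \tag{2.2}$$

Otherwise take a minimal submatrix without zero rows for which the minimum exceeds $\omega(D)$. Deleting a column cannot lower the minimum, so it must create a zero row. Thus each column $t$ has a row whose only nonzero entry $d_t$ lies in $t$. A constraint that is slack at an optimal $\lambda$ could be deleted, so $\lambda_t=1/d_t$ for all $t$. The minimum is therefore the weight of a diagonal, a contradiction.

Write $w=w(A)$, and let $x^*$ be the greedy solution. Among the feasible maximizers of $f(z)=wz_1+z_2+\dots+z_n$, choose $\bar z$ with $\bar z_1$ largest. Suppose $\bar z_1<x_1^*$. Then each tight row with $a_{i1}>0$ has a positive entry in a column $t>1$ with $\bar z_t>0$. Apply (2.2) to these rows and columns of $A^{(1)}$. For small $\varepsilon>0$, the vector $\bar z+\varepsilon(1,-\lambda)$ is feasible and has no smaller $f$-value, contrary to the choice of $\bar z$. So $\bar z_1=x_1^*$. Induction on $n$ now gives, for every feasible $z$,

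$$\mathbf 1^Tz\le f(\bar z)=wx_1^*+\sum_{t>1}\bar z_t\le w\,\mathbf 1^Tx^*.$$

Conversely, let $w>1$ be the weight of the diagonal $\{(i_p,t_p)\}$ of $A^{(s)}$. Put $b_{i_p}=a_{i_ps}$, $h_s=1$, and $h_{t_p}=a_{i_ps}/a_{i_pt_p}$. Make the other $b_i$ large and the other $h_t$ zero. For $c=\mathbf 1$, the greedy value is 1 and the optimum is at least $w$. $\square$

A row with $b_i=0$ can be removed together with the variables it forces to vanish, so we assume $b>0$ from now on. We write $\log$ for $\log_2$. All constants implied by $O(\cdot)$ are absolute.

**3. Splitting a matrix of small weight.** In this section $J$ is a positive integer and $D$ is a matrix whose nonzero entries lie in $[1,2^J)$. For a set $C$ of rows, $D_C$ is the corresponding submatrix and $S(C)$ is the set of its nonzero columns.

We write $\operatorname{Ent}$ for Shannon entropy with natural logarithms. We use its subadditivity, the chain rule, and the fact that an event of probability at most $p\le1/2$ has entropy at most $p\ln(e/p)$.

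LEMMA 1. *Let $\mu>0$, and let $C$ be a random set of rows such that*

$$\Pr[t\in S(C)]\le\mu\quad\text{for every column }t. \tag{3.1}$$

*Then $\mathbb E\,\omega(D_C)\le4\mu\,\omega(D)$.*

*Proof.* Take $M=\lceil1/(2\mu)\rceil$ independent copies $C_1,\dots,C_M$ of $C$, and choose a heaviest diagonal in each $D_{C_j}$ by a fixed rule. Discard a position of the $j$th diagonal if its column lies in $S(C_{j'})$ for some $j'\ne j$. Given $C_j$, this happens with probability at most $(M-1)\mu\le1/2$. The surviving positions together form a diagonal of $D$. Hence $\omega(D)\ge(M/2)\,\mathbb E\,\omega(D_C)$. $\square$

The next lemma is the central step. Its symmetry argument is of the kind used for the sampling lemma of Gärtner and Welzl (2001).

LEMMA 2. *Let $0<\varepsilon\le1/2$, and let $i$ be a random row with $\mathbb E\,d_{it}\le\varepsilon$ for every column $t$. Then the rows can be partitioned so that the class $C$ containing $i$ satisfies*

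$$\mathbb E\,\omega(D_C)\le12\varepsilon\,\omega(D),\qquad \operatorname{Ent}(C)\le16J^2\lceil\log(1/\varepsilon)\rceil\ln(e2^J/\varepsilon)\;\varepsilon\,\omega(D).$$

*Proof.* Put $\omega=\omega(D)$. We may assume $\omega>0$, since otherwise one class will do.

A *test of level* $l$, where $0\le l<J$, is a column $t$. A row $i'$ passes it if $d_{i't}\ge2^l$. A *battery* consists of $q_l=\lfloor16J2^l\omega\rfloor$ tests of level $l$ for each $l$, with repetitions allowed. The row $i$ passes a test of level $l$ with probability at most $\varepsilon2^{-l}$. So its outcomes on any fixed battery have entropy at most

$$16J^2\ln(e2^J/\varepsilon)\,\varepsilon\omega. \tag{3.2}$$

*Claim.* Let $C$ be a random set of rows that contains $i$ and satisfies (3.1). Then there is a random battery, independent of $(i,C)$, such that the set $C'$ of rows in $C$ with the same outcomes as $i$ satisfies (3.1) with $\varepsilon+\mu/2$ in place of $\mu$.

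There are finitely many batteries and columns. By the minimax theorem, it suffices to consider an arbitrary distribution on the columns and to achieve $\Pr[t_0\in S(C')]\le\varepsilon+\mu/2$ for an independent column $t_0$ with that distribution. We draw all tests independently from the same distribution.

For $0\le l\le J$, let $C_l$ consist of the rows of $C$ that agree with $i$ on all tests of level less than $l$, and put

$$V_l=\{t\mid d_{it}=0,\text{ and }0<d_{i't}<2^l\text{ for some }i'\in C_l\}.$$

Then $V_0=\emptyset$, and each $t\in S(C')$ either has $d_{it}\ge1$ or lies in $V_J$. Therefore

$$\Pr[t_0\in S(C')]\le\varepsilon+\sum_{l=0}^{J-1}\Pr[t_0\in V_{l+1}\setminus V_l]. \tag{3.3}$$

Fix $l$, and condition on $i$, $C$, and the tests of lower level. This determines $C_l$ and $V_l$. Let $t_1,\dots,t_{q_l}$ be the tests of level $l$. Call an index $p\in\{0,\dots,q_l\}$ *exposed* if

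- $d_{it_p}=0$ and $t_p\notin V_l$, and
- some row $i_p\in C_l$ has $0<d_{i_pt_p}<2^{l+1}$ and agrees with $i$ on every $t_{p'}$, $p'\ne p$, regarded as a test of level $l$.

Thus $t_0\in V_{l+1}\setminus V_l$ if and only if 0 is exposed.

Let $p\ne p'$ both be exposed. Since $d_{it_{p'}}=0$, agreement gives $d_{i_pt_{p'}}<2^l$. Since $t_{p'}\notin V_l$, it follows that $d_{i_pt_{p'}}=0$. So the positions $(i_p,t_p)$ with $p$ exposed form a diagonal of $D_C$, and there are at most $2^{l+1}\omega(D_C)$ of them. By symmetry, the index 0 is exposed with conditional probability at most

$$\frac{2^{l+1}\omega(D_C)}{q_l+1}\le\frac{\omega(D_C)}{8J\omega}.$$

By Lemma 1, the sum in (3.3) is at most $\mu/2$. This proves the claim.

Now start with all rows and $\mu=1$, and apply the claim $k=\lceil\log(1/\varepsilon)\rceil$ times. The resulting set $C$ satisfies (3.1) with $\mu=2\varepsilon+2^{-k}\le3\varepsilon$, so $\mathbb E\,\omega(D_C)\le12\varepsilon\omega$ by Lemma 1. The batteries are independent of $i$ and can therefore be fixed so that this inequality persists. Their outcomes define the partition, and (3.2) gives the entropy bound. $\square$

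Fix numbers $W\ge\max\{1,\omega(D)\}$ and $T\ge2$, and put

$$R=\lceil\log W\rceil+J+2,\qquad L=24R,\qquad H=\gamma J^2(J+\log T)(\log T)\,\frac WT, \tag{3.4}$$

where $\gamma$ is a sufficiently large absolute constant. Let $P$ be the convex hull of the rows of $D$. A *scheme* consists of a vector $u\in P$ and a nonempty set $V\subseteq P$ with $|V|\le e^H$. It *serves* the row $i$ if there is some $v\in V$ with

$$Tu_t+Lv_t\ge1\quad\text{whenever }d_{it}>0. \tag{3.5}$$

The large coefficient $T$ is thus spent on a single vector, while the many vectors in $V$ need only the small coefficient $L$.

LEMMA 3. *For every distribution of a random row $i$, some scheme serves $i$ with probability at least $1/2$.*

*Proof.* Let $u$ be the expected row. Delete the columns with $u_t>1/T$, and apply Lemma 2 with $\varepsilon=1/T$ to what remains. From now on, each class keeps its own set of remaining columns and passes it on to its subclasses.

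In each round $k=1,\dots,R$, treat every class $C$ of positive probability as follows. Let $v^k\in P$ be the expected row conditional on $i\in C$. Delete the remaining columns with $v^k_t>1/24$. Then split $C$ by Lemma 2, applied with $\varepsilon=1/24$ to its remaining matrix and the conditional distribution.

Let $W_k$ be the expected $\omega$-value of the remaining matrix of the class of $i$ after round $k$. Then

$$W_0\le\min\{W,12W/T\},\qquad W_k\le W_{k-1}/2.$$

By the chain rule, round $k$ adds $O(J^3W_{k-1})$ to the entropy of the class. So the final class has entropy at most $H/4$ if $\gamma$ is large enough. By Markov's inequality, with probability at least $3/4$ the row $i$ lies in a final class of probability at least $e^{-H}$. There are at most $e^H$ such classes. Let $V$ consist of their vectors $v=(v^1+\dots+v^R)/R$.

We have $W_R\le2^{-J}/4$, whereas each nonzero submatrix of $D$ has $\omega$-value greater than $2^{-J}$. So with probability at least $3/4$, the remaining matrix of the final class is zero. In that case every column with $d_{it}>0$ has been deleted at some stage, which gives (3.5). Both events occur together with probability at least $1/2$. $\square$

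PROPOSITION 2. *There is a probability distribution $\pi$ with finite support in $P$ such that, for every row $i$ and every vector $\xi\ge0$ supported on $\{t\mid d_{it}>0\}$,*

$$\sum_\alpha\pi(\alpha)\,e^{\alpha^T\xi}\ge\frac14\exp\Big(\frac{\mathbf 1^T\xi-LH}{T+L}\Big).$$

*Proof.* Only finitely many sets of rows can be the set served by a scheme. By Lemma 3 and the minimax theorem, there is a distribution on finitely many schemes under which each row is served with probability at least $1/2$. Draw a scheme $(u,V)$ from it. Let $\alpha$ be $u$ with probability $1/2$, and otherwise a uniformly chosen element of $V$. This defines $\pi$.

If the scheme serves $i$ through $v$, the conditional expectation of $e^{\alpha^T\xi}$ is at least $\frac12\exp\max\{u^T\xi,\,v^T\xi-H\}$. By (3.5),

$$\max\{u^T\xi,\,v^T\xi-H\}\ge\frac{T\,u^T\xi+L\,(v^T\xi-H)}{T+L}\ge\frac{\mathbf 1^T\xi-LH}{T+L}.\qquad\square$$

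**4. A sequential rule for $\mathcal M(K)$.** For $a_{it}>0$, define the *magnitude* $g_{it}=\lceil\log(b_i/a_{it})\rceil$. Let $N\ge1$ be an upper bound on the number of distinct magnitudes in each column.

THEOREM 1. *Let $K\ge1$, $A\in\mathcal M(K)$, and $w=w(A)$. Then*

$$r(A,b)=O\Big(\sqrt{Kw\log(2Nw)}\;\log^{3/2}(2w)\,\log^2(2K)\Big).$$

As in Buchbinder and Naor (2009), the rule uses exponentially growing prices. Here the prices are carried by the convex combinations from Proposition 2, and each accepted variable creates its own.

*Proof.* Put $W=w/K$, $\ell=\log(2w)$, and $\ell'=\log(2Nw)$. If $\ell'>W\ell$, then $\sqrt{Kw\ell'}\ge w$ and Proposition 1 suffices. So assume $\ell'\le W\ell$. In particular, $W\ge1$ and $K\le w$. Put

$$J=\lfloor2\log K\rfloor+1,\qquad T=2J\ell^{3/2}\sqrt{W/\ell'},$$

and define $L$ and $H$ by (3.4). Then $J\le2\ell$, $T\ge2\ell$, and $\log T=O(\ell)$. Hence

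$$L=O(\ell)=O(T),\qquad LH=O(J^2\ell^3W/T)=O(T\ell'). \tag{4.1}$$

Write $M=K(T+L)$.

*The rule.* For a column $s$ and a magnitude $g$ occurring in it, consider the rows of $KA^{(s)}$ with $g_{is}=g$. This matrix has $\omega$-value at most $W$, and its nonzero entries lie in $[1,K^2]\subseteq[1,2^J)$. Apply Proposition 2, divide the vectors by $K2^g$, and fill the positions $1,\dots,s$ with zeros. We obtain a distribution $\pi_{sg}$ on vectors $\alpha\in\mathbb R^n_+$ with two properties.

First, since $b_i/a_{is}\le2^g$ for the rows concerned,

$$\alpha^Tz\le1\quad\text{whenever }z\ge0\text{ and }Az\le b. \tag{4.2}$$

Second, if $g_{is}=g$ and $\xi\ge0$ is supported on $\{t>s\mid a_{it}>0\}$, then

$$\sum_\alpha\pi_{sg}(\alpha)\,e^{\alpha^T\xi}\ge\frac14\exp\Big(\frac{2^{-g}\mathbf 1^T\xi-KLH}{M}\Big). \tag{4.3}$$

Let $\kappa_t=\min\{b_i/a_{it}\mid a_{it}>0\}$, with $\kappa_t=\infty$ for a zero column. We construct a vector $x$ that will be scaled by a constant fixed in advance. Given $x_1,\dots,x_{t-1}$, define

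$$y_t(s,g,\alpha)=\frac{x_s\,\pi_{sg}(\alpha)}N\exp\Big(\sum_{j<t}\alpha_jx_j\Big)\quad(s<t),\qquad p_t=\sum_{s<t}\sum_{g,\alpha}y_t(s,g,\alpha)\,\alpha_t,$$

and set

$$x_t=\begin{cases}\min\{h_t,\kappa_t\}&\text{if }p_t<1,\\0&\text{otherwise.}\end{cases}$$

Since $x_t\le\kappa_t$, (4.2) gives $\alpha_tx_t\le1$, and so

$$e^{\alpha_tx_t}\le1+2\alpha_tx_t. \tag{4.4}$$

*The value of $x$.* Let $Y_t$ be the sum of all $y_t(s,g,\alpha)$. In step $t$, the old terms grow by at most $2p_tx_t\le2x_t$ in total, by (4.4). The new terms, with $s=t$, sum to at most $x_t$. Hence $Y_{n+1}\le3\cdot\mathbf 1^Tx$.

Let $z$ be feasible for (1.1). If $p_t<1$, then $z_t\le x_t$. For the other columns, (4.2) and the monotonicity of $y_t$ in $t$ give

$$\sum_{t:\,p_t\ge1}z_t\le\sum_tp_tz_t\le\sum_{s,g,\alpha}y_{n+1}(s,g,\alpha)\,\alpha^Tz\le Y_{n+1}.$$

Therefore

$$\mathbf 1^Tz\le4\cdot\mathbf 1^Tx. \tag{4.5}$$

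*The load of a row.* Fix a row $i$ and a magnitude $g$. Let $G$ be the set of columns with $a_{it}>0$ and $g_{it}=g$. Write $x(G)=\sum_{t\in G}x_t=2^g\Lambda$. We claim that

$$\Lambda\le\Lambda_0:=4+2KLH+2M\ln(16NM). \tag{4.6}$$

We may assume $\Lambda>2$. Let $G_0$ be the shortest initial segment of $G$ with $x(G_0)\ge2^g$. Since $x_t\le2^g$ on $G$, we have $x(G_0)\le2^{g+1}$. Let $\xi$ agree with $x$ on $G\setminus G_0$ and vanish elsewhere. Put

$$\Psi_t=\sum_{s\in G_0}\sum_\alpha\frac{x_s\,\pi_{sg}(\alpha)}N\exp\Big(\sum_{j<t}\alpha_j\xi_j\Big).$$

Then $\Psi_1\le x(G_0)$. If $\xi_t>0$, then $t$ comes after $G_0$, we have $p_t<1$, and each term of $\Psi_t$ is at most the corresponding $y_t(s,g,\alpha)$. So (4.4) yields $\Psi_{t+1}-\Psi_t\le2\xi_t$ for every $t$. Hence $\Psi_{n+1}\le2^{g+1}\Lambda$.

On the other hand, (4.3) applies to $\xi$ for each $s\in G_0$ and gives

$$\Psi_{n+1}\ge\frac{2^g}{4N}\exp\Big(\frac{\Lambda-2-KLH}M\Big).$$

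Thus $\Lambda\le2+KLH+M\ln(8N\Lambda)$. Since $\ln\Lambda\le\Lambda/(2M)+\ln(2M)$, (4.6) follows.

On $G$ we have $a_{it}<2^{1-g}b_i$, and row $i$ has at most $\log K+2$ distinct magnitudes. Consequently $Ax\le\rho b$ with $\rho=2\Lambda_0(\log K+2)\ge1$. The number $\rho$ does not depend on $h$, so $h\mapsto x/\rho$ is a sequential rule. By (4.5) and (4.1), it has ratio

$$4\rho=O(JKT\ell')=O\big(J^2\ell^{3/2}\sqrt{Kw\ell'}\big).\qquad\square$$

The case $K=N=1$ is the fractional set packing problem.

COROLLARY 1. *Every $(0,1)$-matrix $A$ with $w=w(A)$ satisfies $r(A,\mathbf 1)=O(\sqrt w\,\log^2(2w))$.*

For general $b$, the parameter $N$ can be traded for the number of variables.

COROLLARY 2. *Let $A\in\mathcal M(K)$ have $n$ columns, and let $w=w(A)\ge K$. Then, for every $b$,*

$$r(A,b)=O\Big(\sqrt{Kw\log(2nw)}\;\log^{3/2}(2w)\,\log^2(2K)\Big).$$

*Proof.* Delete each row $i$ that has $a_{it}\kappa_t<b_i/n$ for all $t$ with $a_{it}>0$. These rows are implied by the bounds $x_t\le\kappa_t$, and the rows that impose those bounds are kept. So the feasible region is unchanged, and $w(A)$ does not increase.

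Each remaining row has a column $t$ with $\kappa_t\le b_i/a_{it}\le n\kappa_t$. All its quotients $b_i/a_{is}$ then lie in $[\kappa_t/K,\,Kn\kappa_t]$. Hence we may take $N=n(\log(K^2n)+2)$. $\square$

**5. Lower bounds.** In this section $b=\mathbf 1$. We use a familiar device of online computation, a random path in a tree that is revealed one step too late (cf. Caragiannis et al. (2007) and De and Singh (2026)). The additional task is to keep $w(A)$ small although $A$ contains the whole tree.

LEMMA 4. *Let $i$ be a random row, and let the box $h$ be a function of $i$. Suppose that each of these boxes admits a feasible $z$ with $\mathbf 1^Tz\ge Z$. Suppose also that $\Pr[a_{it}=1\mid h_1,\dots,h_t]\ge\beta>0$ whenever $h_t>0$. Then $r(A,\mathbf 1)\ge\beta Z$.*

*Proof.* Every sequential rule satisfies $1\ge\mathbb E\sum_ta_{it}x_t\ge\beta\,\mathbb E\,\mathbf 1^Tx$. So $\mathbf 1^Tx\le1/\beta$ for one of the boxes. $\square$

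For a nonempty word $v$, let $v^-$ be $v$ without its last letter. We say that $v$ *leaves* the word $\sigma$ if $v^-$ is a prefix of $\sigma$ and $v$ is not. At most one prefix of a given word can leave $\sigma$.

THEOREM 2. *For every $w\ge1$ and $\delta>0$, there is a matrix $A$ with entries in $\{1/w,1\}$ such that $w(A)\le w$ and $r(A,\mathbf 1)\ge w-\delta$.*

*Proof.* Take an alphabet of $q\ge2$ letters. The rows are the words $\sigma$ of length $k$. The columns are the nonempty words $v$ of length at most $k$, ordered by length. The entry is 1 if $v$ leaves $\sigma$, and $1/w$ otherwise. A diagonal of a positive matrix has at most one position, so $w(A)\le w$.

Choose $\sigma$ uniformly. Put $h_v=1$ if $v^-$ is a prefix of $\sigma$, and $h_v=0$ otherwise. The components of $h$ up to column $v$ depend only on the first $|v|-1$ letters of $\sigma$, so we may take $\beta=1-1/q$.

Give each of the $k$ nonempty prefixes of $\sigma$ the value $1/(1+k/w)$. This is feasible, because at most one of them leaves any given row. Lemma 4 yields

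$$r(A,\mathbf 1)\ge\Big(1-\frac1q\Big)\frac{kw}{k+w},$$

which tends to $w$ as $k$ and $q$ grow. $\square$

When the ratio of the entries is limited, we fill only a random part of the matrix.

THEOREM 3. *For all positive integers $K$ and $k$, there is a matrix $A$ with entries in $\{0,1/K,1\}$ such that $w(A)\le3Kk^2$ and $r(A,\mathbf 1)\ge Kk/24$.*

*Proof.* We first construct a $(0,1)$-matrix $B$. Its rows are the binary words $\sigma$ of length $k$. Its columns are the pairs $(v,p)$, where $v$ is a nonempty binary word of length at most $k$ and $1\le p\le k$. The entry is 1 if $v$ leaves $\sigma$. Each other entry is 1 independently with probability $1/k$. We claim that with positive probability,

(i) no diagonal of $B$ has more than $3k^2$ positions, and

(ii) for all $\sigma$ and $\sigma'$, row $\sigma'$ has at most $5k$ ones in the $k^2$ columns $(v,p)$ for which $v$ is a prefix of $\sigma$.

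The matrix has at most $k2^{2k+1}\le8^k$ positions. A diagonal with $q=3k^2+1$ positions requires $q(q-1)$ prescribed zeros. So (i) fails with probability at most

$$8^{kq}e^{-q(q-1)/k}=(8/e^3)^{kq}<1/2.$$

In (ii), at most $k$ ones are forced. The number $X$ of the others satisfies $\mathbb E\,4^X\le(1+3/k)^{k^2}\le e^{3k}$. So (ii) fails with probability at most $4^ke^{3k}4^{-4k}=(e^3/64)^k<1/2$. Fix a matrix $B$ with both properties.

The rows of $A$ are the tuples $(\sigma,\tau_1,\dots,\tau_k)$, where $\sigma$ is a row of $B$ and each $\tau_l$ is a binary word of length $K$. The columns are the triples $(v,p,u)$, where $(v,p)$ is a column of $B$ and $u$ is a nonempty binary word of length at most $K$. They are ordered first by $|v|$ and then by $|u|$. The entry is

$$\begin{cases}1&\text{if }v\text{ leaves }\sigma\text{ and }u\text{ leaves }\tau_{|v|},\\ B_{\sigma,(v,p)}/K&\text{otherwise.}\end{cases} \tag{5.1}$$

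The zero pattern of $A$ arises from that of $B$ by repeating rows and columns. By (i), each diagonal of each $A^{(s)}$ has at most $3k^2$ positions, and each position contributes at most $K$. So $w(A)\le3Kk^2$.

Choose a row uniformly. Put $h_{(v,p,u)}=1$ if $v^-$ is a prefix of $\sigma$ and $u^-$ is a prefix of $\tau_{|v|}$, and let $h$ vanish elsewhere. The components of $h$ up to this column depend neither on letter $|v|$ of $\sigma$ nor on letter $|u|$ of $\tau_{|v|}$. So we may take $\beta=1/4$.

Let $z$ equal $1/(6k)$ on the $Kk^2$ columns for which $v$ is a prefix of $\sigma$ and $u$ is a prefix of $\tau_{|v|}$, and 0 elsewhere. In any row of $A$, the first case of (5.1) applies to at most $k$ of these columns. By (ii), the entries in the others sum to at most $5k$. Hence $z$ is feasible, and Lemma 4 applies with $Z=Kk/6$. $\square$

COROLLARY 3. *Let $1\le K\le w$. The supremum of $r(A,b)$ over all $A\in\mathcal M(K)$ with $w(A)\le w$, and all $b$ that give at most two magnitudes per column, lies between*

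$$\frac{\sqrt{Kw}}{120}\qquad\text{and}\qquad O\big(\sqrt{Kw}\,\log^2(2w)\log^2(2K)\big).$$

*For $K=1$, the same bounds hold for the supremum over $(0,1)$-matrices with $b=\mathbf 1$.*

*Proof.* The upper bound is Theorem 1. For the lower bound, let $K'=\lfloor K\rfloor\ge K/2$. If $w\ge3K'$, apply Theorem 3 to $K'$ and $k=\lfloor\sqrt{w/(3K')}\rfloor$. This gives a ratio of at least $\sqrt{K'w}/(48\sqrt3)\ge\sqrt{Kw}/120$. If $w<3K'$, apply Theorem 2 with $K'$ in place of $w$, and note that $K'>\sqrt{Kw/6}$. $\square$

**6. Remarks and open problems.** Corollary 1 depends on knowing the matrix in advance. In the proof of Theorem 2, take $q=2$, replace the entries $1/w$ by 0, and keep only the $2k$ columns with $h_v=1$. The resulting $(0,1)$-matrix has $w(A)\le2k$ and optimum at least $k$. An algorithm that sees its columns one at a time has expected value at most 2.

The lower bounds do not show that $N$ must appear in Theorem 1. We do not know whether every $(0,1)$-matrix satisfies $r(A,b)\le w(A)^{1/2+o(1)}$ uniformly in $b$ and in the size of $A$. The parameter $N$ is needed at only one point of the proof, where an accepted variable divides its initial weight among the magnitudes of its column. It is also open whether the logarithmic factor in Corollary 1 can be removed.

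Finally, the distributions $\pi_{sg}$ are obtained from the minimax theorem, and their construction refers to weights that are NP-hard to compute (Faigle, Hoffman, and Kern (1996)). Can the ratio (1.2) be attained in polynomial time?

## REFERENCES

- Y. BARTAL, A. FIAT, AND S. LEONARDI (2006), *Lower bounds for on-line graph problems with application to on-line circuit and optical routing*, SIAM J. Comput., 36, pp. 354–393.
- J. BRAKENSIEK AND V. GURUSWAMI (2025), *Redundancy is all you need*, in Proc. 57th ACM Symposium on Theory of Computing; arXiv:2411.03451.
- N. BUCHBINDER, S. CHEN, A. GUPTA, V. NAGARAJAN, AND J. NAOR (2014), *Online packing and covering framework with convex objectives*, arXiv:1412.8347.
- N. BUCHBINDER AND J. NAOR (2009), *Online primal-dual algorithms for covering and packing*, Math. Oper. Res., 34, pp. 270–286.
- I. CARAGIANNIS, A. V. FISHKIN, C. KAKLAMANIS, AND E. PAPAIOANNOU (2007), *Randomized on-line algorithms and lower bounds for computing large independent sets in disk graphs*, Discrete Appl. Math., 155, pp. 119–136.
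- M. DE AND S. SINGH (2026), *Online algorithms for geometric independent set*, arXiv:2604.14677.
- U. FAIGLE, A. J. HOFFMAN, AND W. KERN (1996), *A characterization of nonnegative box-greedy matrices*, SIAM J. Discrete Math., 9, pp. 1–6.
- B. GÄRTNER AND E. WELZL (2001), *A simple sampling lemma: Analysis and applications in geometric optimization*, Discrete Comput. Geom., 25, pp. 569–590.
- J. GILMER (2022), *A constant lower bound for the union-closed sets conjecture*, arXiv:2211.09055.
- A. J. HOFFMAN, A. W. J. KOLEN, AND M. SAKAROVITCH (1985), *Totally-balanced and greedy matrices*, SIAM J. Alg. Discrete Methods, 6, pp. 721–730.
- T. KESSELHEIM, M. MOLINARO, AND S. SINGLA (2024), *Supermodular approximation of norms and applications*, in Proc. 56th ACM Symposium on Theory of Computing; arXiv:2406.15180.
- S. LOVETT, R. MEKA, AND Y. WANG (2026), *Moonflowers and code sparsification*, arXiv:2605.08676.
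- J. MESTRE (2006), *Greedy in approximation algorithms*, in Proc. 14th European Symposium on Algorithms, pp. 528–539.
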